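\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cost}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Op}{\operatorname{Op}}

\title{Minimum energy for constant coefficient systems:\\
null controllability and reachable states}
\author{Claude}
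\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimum energy problem for a linear system $y'=a(\partial)y+Bu$ of
partial differential equations with constant coefficients, of any size and order.
The system is only assumed to be well posed in $L^2(\R^d)$. The control acts on
all components, outside a nonempty bounded open set $\Omega$. The Riccati theory
of such problems relies on null controllability, which has so far been decided
for particular classes of equations.

We decide it for all these systems (Theorem \ref{th:main}). The answer depends on
one rational number $\mu\ge0$, defined by the eigenvalues of the symbol. If
$\mu<1$, null controllability fails in every time. If $\mu=1$, it has a finite
positive minimal time. If $\mu>1$, it holds in every time $T$, and the logarithm
of its cost has the exact order $T^{-1/(\mu-1)}$ as $T\to0$. For a scalar
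equation, $\mu$ is the order. When $\mu\ge1$ and $\Omega$ is convex, we also
characterize the states which can be reached with controls of arbitrarily high
Sobolev regularity, in any time if $\mu>1$ and in large time if $\mu=1$
(Theorem \ref{th:reach}). Three families of examples are discussed.
\end{abstract}

\tableofcontents

\section{Introduction}

The subject of this paper is the least energy needed to bring a system of linear
partial differential equations from rest to a prescribed state, when the control
is not allowed to act in a given bounded region. Minimum energies of this kind
appear as rate functions of large deviations, for instance in non-equilibrium
physics \cite{BDGJL}.

Acquistapace and Gozzi \cite{AG17} treated the problem in an abstract Hilbert
space, through a Riccati equation whose linear part has a non-standard sign (see
\cite{AG22} for the infinite horizon). Their existence and partial uniqueness
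theorems for the value function assume null controllability. This makes the
reachable states form a space $H$ which does not depend on the horizon. For a
concrete system three questions remain: whether the assumption holds, how fast
the energy blows up for short horizons, and which states are reachable. We
address them for the whole class of well posed constant coefficient systems.

\subsection{The problem and the main results}

We first describe the problem informally; the precise setting is in Section
\ref{sec:setting}. Let $a(\zeta)$ be an $n\times n$ matrix of polynomials such
that $a(\partial)$ generates a $C_0$-semigroup in $L^2(\R^d;\C^n)$, and let
$\Omega\subset\R^d$ be nonempty, open and bounded. The state equation is
\begin{equation}\label{eq:state}
\partial_t y=a(\partial)y+{\bf 1}_{\R^d\setminus\Omega}\,u
\qquad\text{in } \,]0,T[\,\times\R^d,
\end{equation}
and the energy of $u$ is $\frac12\int_0^T\|u(t)\|_{L^2}^2\ud t$. Seen from inside
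$\Omega$, this is control from the whole boundary. We call $V(T,f)$ the least
energy which takes $0$ to $f$. We call $\cost(T)\in[0,+\infty]$ the cost of null
controllability: the least constant such that each $y_0$ can be taken to $0$ by a
control of norm at most $\cost(T)\|y_0\|_{L^2}$.

Much is known for special classes. After Russell \cite{Russell} and Jones
\cite{Jones}, Littman \cite{Littman} obtained controllability from the whole
boundary for classes of hyperbolic and parabolic equations with constant
coefficients. Littman and Taylor \cite{LT} treated equations with a Gevrey
smoothing effect. Systems of mixed type have been studied one family at a time:
see \cite{LZ} for thermoelasticity, \cite{EGG} for compressible fluids, and
\cite{BKL} for parabolic-transport systems on the circle. Koenig \cite{Koenig}
disproved null controllability for several weakly dissipative equations. The cost
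of fast controls is estimated in \cite{Seidman,Guichal} for the heat equation, in
\cite{Miller} for the Schr\"odinger and plate equations, and in \cite{Lissy} for
families of one-dimensional parabolic and dispersive equations. Several of these
works allow boundary conditions, small control regions or fewer controls, which
we do not consider. On the other hand, each of them uses the type of its
equation. We know of no earlier criterion which covers an arbitrary symbol.

Our criterion uses the function
\begin{equation}\label{eq:delta}
\delta(r)=\inf_{\lambda\in\R,\ \xi\in\R^d}\ \max_{\eta\in\R^d,\ |\eta|\le r}\
\dist\big(i\lambda,\ \spec a(i\xi+i\eta)\big).
\end{equation}
It measures how far the spectrum is sure to move away from a given time frequency
when the space frequency ranges over a ball of radius $r$. Dissipation, transport
and dispersion all contribute to it. As $r\to\infty$, the quantity $1+\delta(r)$
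behaves like a multiple of $r^\mu$, with $\mu\ge0$ rational. We call $\mu$ the
\emph{effective order}. Let $\rho$ and $L$ be the inradius and the diameter of
$\Omega$. Theorem \ref{th:main} states the following, with $c,C>0$ depending only
on $a$.
\begin{itemize}
\item If $\mu<1$, the system is not null controllable in any time.
\item If $\mu=1$, the minimal time of null controllability lies between $c\rho$
and $CL$.
\item If $\mu>1$, the system is null controllable in every time, and for small $T$
\[
c\,(\rho^\mu/T)^{1/(\mu-1)}\le\log\cost(T)\le C\,(L^\mu/T)^{1/(\mu-1)} .
\]
\end{itemize}
So the null controllability assumption of \cite{AG17} holds for \eqref{eq:state}
if and only if $\mu\ge1$. In particular, every well posed scalar equation of order
at least two is null controllable in every time, with no ellipticity or
dispersion hypothesis. For systems, $\mu$ need not be an integer. Corollary
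\ref{cor:V} gives the consequences for $V$.

The reachable states are known exactly for the heat equation on an interval
\cite{HO}, and almost sharply in a ball \cite{SW,ETS}. Subspaces of reachable
states for other one-dimensional equations are found in \cite{LRR}. Other domains
and more general equations are proposed as open directions in \cite{ETS}. Theorem
\ref{th:reach} treats every system with $\mu\ge1$ and every convex $\Omega$, with
$T$ large if $\mu=1$. It says that the states reached by controls of arbitrarily
high Sobolev regularity are the regular functions which, inside $\Omega$, are
rapidly convergent superpositions of exponential modes that grow in time. We do
not obtain an exact description for controls which are merely square integrable,
nor the exact minimal time when $\mu=1$.

The controls are built from a solution of the scalar equation associated with
$\det(s-a(\zeta))$, chosen to be entire in the time frequency. The use of
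solutions with compact support in time goes back to \cite{Jones,Littman}.
Fundamental solutions depending on parameters were studied by Tr\`eves
\cite{Treves}, and the comparison of polynomials on balls of variable radius is
taken from H\"ormander \cite{H2}. The new point is a bound which is uniform over
all frequencies. A polynomial multiplier removes the contribution of the distant
roots. In the critical case $\mu=1$, well-posedness forces the other roots to be
almost imaginary, except near a bounded number of scales. The lower bounds use
wave packets with a holomorphic symbol, as in \cite{Koenig,BKL}.

\subsection{Plan of the paper}

Section \ref{sec:setting} contains the assumptions, the formulation of the
problem and the definition of $\mu$. In Section \ref{sec:char} we solve the scalar
equation which is our main tool. The results are proved in Section
\ref{sec:main}, which has four parts.
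\begin{itemize}
\item Subsection \ref{ss:lower} bounds the cost from below.
\item Subsection \ref{ss:upper} constructs the controls.
\item Subsection \ref{ss:main} deduces the three cases and the estimates for $V$.
\item Subsection \ref{ss:reach} describes the reachable states.
\end{itemize}
Section \ref{sec:ex} gives examples. The Appendix proves some elementary lemmas
on polynomials (\ref{app:pol}) and on Fourier analysis (\ref{app:four}).

\section{Minimum energy problems}\label{sec:setting}

\subsection{Assumptions}

We write \eqref{eq:state} as $y'=Ay+Bu$. Euclidean norms and operator norms of
matrices are denoted by $|\cdot|$. The following is in force throughout.

\begin{Assumption}\label{hp}
\begin{itemize}
\item[]
\item[(i)] The state space and the control space are both $X=L^2(\R^d;\C^n)$.
\item[(ii)] $a(\zeta)$ is an $n\times n$ matrix of complex polynomials in
$\zeta\in\C^d$, and for some $M,\omega>0$
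\[
|e^{ta(i\xi)}|\le Me^{-\omega t}\qquad\forall t\ge0,\quad\forall\xi\in\R^d .
\]
The operator $A=a(\partial)$ is the generator of this semigroup of Fourier
multipliers.
\item[(iii)] $\Omega\subset\R^d$ is nonempty, open and bounded, and $B$ is the
multiplication by ${\bf 1}_{\R^d\setminus\Omega}$.
\end{itemize}
\end{Assumption}

After a translation we have $\{|x|<\rho\}\subseteq\Omega\subseteq\{|x|<L\}$,
where $\rho$ is the inradius and $L$ the diameter of $\Omega$. We write $W^k$ for
the Sobolev space $W^{k,2}(\R^d;\C^n)$.

\begin{Remark}\label{rm:shift}
The decay in (ii) is a normalization. If $a(\partial)$ generates any
$C_0$-semigroup in $X$, then (ii) holds for $a-\kappa I$ with $\kappa$ large. This
shift multiplies states and controls by $e^{-\kappa t}$. It changes $\cost(T)$ by
a factor between $e^{-\kappa T}$ and $e^{\kappa T}$, and $\delta$ by at most
$\kappa$. Hence Theorem \ref{th:main} holds for every well posed system.
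\end{Remark}

\subsection{General formulation}

We recall some standard facts; see \cite[Part IV, Chapter 2]{Zabczyk} and
\cite{AG17}. For $0<T\le\infty$ let
\[
Q_Tz=\int_0^Te^{tA}BB^*e^{tA^*}z\ud t .
\]
The states reachable from $0$ in time $T$ form the range $R(Q_T^{1/2})$. On it
$V(T,f)=\frac12\|Q_T^{-1/2}f\|_X^2$, where $Q_T^{-1/2}$ is the pseudoinverse. The
cost $\cost(T)$ is the least constant such that
\begin{equation}\label{eq:obs}
\|e^{TA^*}z\|_X^2\le\cost(T)^2\,\langle Q_Tz,z\rangle_X\qquad\forall z\in X .
\end{equation}
It is nonincreasing in $T$, and it is finite if and only if
$R(e^{TA})\subseteq R(Q_T^{1/2})$. The validity of this inclusion for some $T$ is
the null controllability assumption of \cite{AG17}. We set
\[
T_*=\inf\{T>0:\ \cost(T)<\infty\}\in[0,+\infty].
\]
Following \cite{AG17}, let $H=R(Q_\infty^{1/2})$, with norm
$\|f\|_H=\|Q_\infty^{-1/2}f\|_X$. If $R(Q_T^{1/2})=H$, then
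$V(T,f)=\frac12\langle P_V(T)f,f\rangle_H$ for a bounded positive operator
$P_V(T)$ in $H$. This is the operator whose Riccati equation is studied in
\cite{AG17}. Its norm is the least $K$ such that $Q_\infty\le KQ_T$.

\subsection{The effective order}

The function $\delta$ in \eqref{eq:delta} is finite and nondecreasing. By the
Tarski--Seidenberg theorem it is semialgebraic. A positive semialgebraic function
of $r$ is asymptotic, as $r\to\infty$, to a positive multiple of a rational power
of $r$ \cite[Appendix A.2]{H2}. So the following definition makes sense.

\begin{Definition}
The effective order of $a$ is the rational number $\mu\ge0$ for which there are
$c,C>0$ with
\begin{equation}\label{eq:mu}
c\,r^\mu\le1+\delta(r)\le C\,r^\mu\qquad\forall r\ge1 .
\end{equation}
\end{Definition}

Let $p(s,\zeta)=\det(sI-a(\zeta))$, and let $p^\sharp$ be the adjugate matrix:
\begin{equation}\label{eq:adj}
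(sI-a(\zeta))\,p^\sharp(s,\zeta)=p(s,\zeta)I .
\end{equation}
Let $m$ bound the total degrees of $a$, $p$ and $p^\sharp$; then $m\ge n$. For a
polynomial $F$ we denote by $\|F\|$ the largest modulus of its coefficients. On
polynomials of degree at most $m$ all norms are equivalent, and we use this
freely.

Positive constants $c,C,K$ depend only on $a$. Constants $C'$ and $C'_k$ may also
depend on $\Omega$, and the latter on an integer $k$. Unless otherwise stated,
none of them depends on $T$ or on any frequency.

\begin{Lemma}\label{lm:adj}
Let $\xi\in\R^d$.
\begin{itemize}
\item[(i)] All zeros of $p(\cdot,i\xi)$ have negative real part.
\item[(ii)] For $\lambda\in\R$ and $\Lambda,r>0$ we have
$\|p^\sharp(i\lambda+\Lambda\,\cdot\,,i\xi+r\,\cdot\,)\|\le
C\|p(i\lambda+\Lambda\,\cdot\,,i\xi+r\,\cdot\,)\|$.
\item[(iii)] If $\dist(s,\spec a(i\xi))\ge1$, then
$|(s-a(i\xi))^{-1}|\le C(1+|\re s|)^{2n}$.
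\end{itemize}
\end{Lemma}

\begin{proof}
By Assumption \ref{hp}-(ii), the resolvent of $a(i\xi)$ exists and is bounded by
$M/\omega$ on $\{\re s\ge0\}$. This gives (i), and also
$|p^\sharp|\le(M/\omega)|p|$ on $i\R^{1+d}$. Taking suprema over the unit ball of
$i\R^{1+d}$ in the new variables, we get (ii).

Since $p^\sharp(\cdot,i\xi)$ has degree less than $n$, the same inequality gives
\[
|p^\sharp(s,i\xi)|\le C(1+|\re s|)^n\max_{|\tau-\im s|\le1}|p(i\tau,i\xi)| .
\]
For such real $\tau$ and each eigenvalue $s'$, the condition $|s-s'|\ge1$ yields
$|i\tau-s'|\le(2+|\re s|)|s-s'|$. Multiplying over the eigenvalues, we obtain
(iii).
\end{proof}

\section{The characteristic equation}\label{sec:char}

In this section $\mu\ge1$. We fix $(\lambda,\xi)\in\R\times\R^d$ and set
\[
q(\sigma,\eta)=p(i\lambda+\sigma,\ i\xi+\eta),\qquad(\sigma,\eta)\in\C\times\C^d .
\]
We look for a solution of $q(\sigma,\partial_x)E=1$ which is entire in $\sigma$,
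with bounds independent of $(\lambda,\xi)$. It will depend on $x$ through one
coordinate only.

Let $\nu\in\R^d$ be the unit vector which Lemma \ref{lm:pol}-(iii) associates with
$q(0,\cdot)$. For $z\in\C$ and $r>0$ write
\[
b(\sigma,z)=q(\sigma,z\nu),\qquad b(0,z)=b_*\prod_j(z-z_j),\qquad
\beta(r)=|b_*|\prod_j(r+|z_j|).
\]
Since $b(0,0)\ne0$, the numbers $b_*$ and $z_j$ are nonzero. The lower bound in
\eqref{eq:mu} enters only through the next lemma.

\begin{Lemma}\label{lm:key}
If $r\ge1$, $|\sigma|\le r^\mu$ and $|\eta|\le r$, then
$|q(\sigma,\eta)|\le C\beta(r)$.
\end{Lemma}

\begin{proof}
Let $F(\sigma,\eta)=q(r^\mu\sigma,r\eta)$. By Lemma \ref{lm:pol}-(i) we have
$\|F(\cdot,i\eta)\|\ge c\|F\|$ for all $\eta$ in a real ball of radius $c$. By
\eqref{eq:delta}, this ball contains a point $\eta$ for which all zeros of
$F(\cdot,i\eta)$ have modulus at least $\delta(cr)/r^\mu$. By \eqref{eq:mu}, this
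number is bounded below by a positive constant for $r\ge r_0$, where $r_0\ge1$
depends only on $a$. Lemma \ref{lm:pol}-(ii) then gives
$\|F(\cdot,i\eta)\|\le C|F(0,i\eta)|$. Hence
\[
\|F\|\le C\|F(0,\cdot)\|\qquad\text{for } r\ge r_0 .
\]
Both sides change by bounded factors when $r$ varies in $[1,r_0]$, so the
inequality holds for all $r\ge1$. Finally, the choice of $\nu$ gives
$\|F(0,\cdot)\|\le C\max_{|z|\le r}|b(0,z)|\le C\beta(r)$.
\end{proof}

The roots $z_j$ can be arbitrarily large, and so can the solutions $e^{z_jx}$ of
the homogeneous equation. We damp them with the polynomial
\[
\Theta(z)=\prod_j\Big(1-\frac{z^2}{z_j^2}\Big)^{\lfloor L|z_j|\rfloor}.
\]
Since $\log(1+u^2)\le u$ for $u\ge0$, it satisfies
\begin{equation}\label{eq:Theta}
\log|\Theta(z)|\le L\sum_j|z_j|\log\Big(1+\frac{|z|^2}{|z_j|^2}\Big)\le mL|z| .
\end{equation}
We define
\begin{equation}\label{eq:E}
E(\sigma,x)=\frac1{2\pi i}\oint\frac{\Theta(z)\,e^{zx}}{z\,b(\sigma,z)}\ud z,
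\qquad\sigma\in\C,\quad x\in\R,
\end{equation}
where the contour is a circle around $0$ and all zeros of $b(\sigma,\cdot)$.

\begin{Proposition}\label{pr:E}
The function $E$ is entire in $\sigma$, smooth in $x$, and solves
$b(\sigma,\partial_x)E=1$. For $|x|\le2L$, $\sigma\in\C$ and $k\in\N$,
\begin{equation}\label{eq:Ebound}
|\partial_x^kE(\sigma,x)|\le\frac{C'_k}{\beta(1)}\exp\big(CL|\sigma|^{1/\mu}\big).
\end{equation}
\end{Proposition}

\begin{proof}
Let $\eps=\frac13e^{-2(m+3)}$ and $D_j=\{z:\ |z-z_j|<\eps|z_j|\}$. On
$\partial D_j$ we have $|1-z^2/z_j^2|\le3\eps$ and $|z|\le2|z_j|$. We bound the
other factors of $\Theta$ as in \eqref{eq:Theta} and obtain
$|\Theta(z)|\le(3\eps)^{L|z_j|-1}e^{mL|z|}\le Ce^{-3L|z|}$. Thus
\begin{equation}\label{eq:far}
|z^k\Theta(z)e^{zx}|\le C'_k\qquad\forall z\in\partial D_j,\quad|x|\le2L .
\end{equation}
If $z\notin D_j$, then $|z|+|z_j|\le(3/\eps)|z-z_j|$. So
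$|b(0,z)|\ge(\eps/3)^m\beta(|z|)$ outside $\bigcup_jD_j$.

Given $\sigma$, set $r=K(1+|\sigma|)^{1/\mu}$ with $K\ge1$. For $|z|\ge r$, Lemma
\ref{lm:key} with radius $|z|$ and the Schwarz lemma in $\sigma$ give
\[
|b(\sigma,z)-b(0,z)|\le C\frac{|\sigma|}{|z|^\mu}\,\beta(|z|)
\le\frac CK\,\beta(|z|).
\]
We fix $K$ large enough to conclude that
\begin{equation}\label{eq:blow}
|b(\sigma,z)|\ge c\,\beta(1)\qquad\text{for }\
z\notin O:=\{|z|<r\}\cup\bigcup_jD_j .
\end{equation}
In particular, the zeros of $b(\sigma,\cdot)$ stay bounded when $\sigma$ does.
Hence $E$ is well defined and entire in $\sigma$. Moreover
\[
b(\sigma,\partial_x)E=\frac1{2\pi i}\oint\frac{\Theta(z)e^{zx}}z\ud z=\Theta(0)=1 .
\]
By Cauchy's theorem we may integrate over $\partial O$ in \eqref{eq:E}, and
$\int_{\partial O}|z|^{-1}|\mathrm dz|\le C$. On $|z|=r$ we have
$|z^k\Theta(z)e^{zx}|\le r^ke^{(m+2)Lr}\le C'_ke^{(m+3)Lr}$. Together with
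\eqref{eq:far} and \eqref{eq:blow}, this proves \eqref{eq:Ebound}.
\end{proof}

For $\mu=1$ the bound \eqref{eq:Ebound} is not enough, because no nonzero function
with compact support has an exponentially decaying Fourier transform. We improve
it on the imaginary axis, using well-posedness. Set
\[
\theta=\frac1{2m},\qquad\phi(u)=\min\{u^{1+\theta},u^{1-\theta}\},\qquad
R_0=1,\qquad R_j=\max\{1,|z_j|\}\quad(j\ge1).
\]

\begin{Proposition}\label{pr:E1}
Let $\mu=1$. Then for $|x|\le2L$, $\tau\in\R$ and $k\in\N$,
\begin{equation}\label{eq:Ebound1}
|\partial_x^kE(i\tau,x)|\le\frac{C'_k}{\beta(1)}
\exp\Big(CL\sum_{j\ge0}R_j\,\phi\big(|\tau|/R_j\big)\Big).
\end{equation}
\end{Proposition}

\begin{proof}
Let $r=K(1+|\tau|)$ as in the previous proof, and let
\[
\gamma=\max_{j\ge0}\ \min\{r/R_j,\ R_j/r\}\in[1/r,1].
\]
It suffices to show that
\begin{equation}\label{eq:claim}
|\partial_x^kE(i\tau,x)|\le C'_k\,\beta(1)^{-1}r^{k+2}\exp(CLr\gamma^\theta).
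\end{equation}
Indeed, $r\gamma^\theta\le\sum_{j\ge0}R_j\phi(r/R_j)$. For $|\tau|\ge1$ we have
$\phi(r/R_j)\le(2K)^2\phi(|\tau|/R_j)$ and $r^{k+2}\le C'_ke^{L\phi(|\tau|)}$. For
$|\tau|\le1$ we use \eqref{eq:Ebound}.

Let $\gamma_0>0$ be a small constant, depending only on $a$. If
$\gamma\ge\gamma_0$, then \eqref{eq:claim} follows from \eqref{eq:Ebound}. So we
assume $\gamma<\gamma_0$.

\emph{Step 1: at scale $r$ the polynomial $b$ is almost homogeneous.}
Each root satisfies $|z_j|\le\gamma r$ or $|z_j|\ge r/\gamma$. Let $\ell$ be the
number of roots of the first kind. Then $\beta(\gamma r)\le C\gamma^\ell\beta(r)$
and $\beta(r/\gamma)\le C\gamma^{-\ell}\beta(r)$. Write
$b=\sum b_{jl}\,\sigma^jz^l$. Lemma \ref{lm:key} and Cauchy's inequalities give
$|b_{jl}|R^{j+l}\le C\beta(R)$ for all $R\ge1$. Taking $R=\gamma r$, $R=r$ and
$R=r/\gamma$, we find
\[
|b_{jl}|\,r^{j+l}\le C\beta(r)\ \ \text{if } j+l=\ell,\qquad
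|b_{jl}|\,r^{j+l}\le C\gamma\,\beta(r)\ \ \text{if } j+l\ne\ell .
\]
By Lemma \ref{lm:pol}-(ii), $\max_l|b_{0l}|r^l\ge c\beta(r)$. For small $\gamma_0$
this forces $|b_{0\ell}|r^\ell\ge c\beta(r)$. Therefore
\begin{equation}\label{eq:hom}
\tilde b(\sigma,z):=\frac{b(r\sigma,rz)}{b_{0\ell}\,r^\ell}
=\prod_{l=1}^\ell(z-\kappa_l\sigma)+e(\sigma,z),\qquad
|\kappa_l|\le C,\quad\|e\|\le C\gamma .
\end{equation}

\emph{Step 2: the slopes $\kappa_l$ are almost real.}
Let $\kappa$ be one of them, with $\im\kappa\ne0$. Put
$v=|\kappa|\operatorname{sgn}(\im\kappa)$ and $\sigma_0=iv/\kappa$. Then
$|\sigma_0|=1$ and $\re\sigma_0=|\im\kappa|/|\kappa|>0$. By \eqref{eq:hom},
\[
|\tilde b(\sigma_0,iv)|\le C\gamma,\qquad|\tilde b(0,iv)|\ge|\kappa|^\ell-C\gamma .
\]
Since $v$ and $\nu$ are real, Lemma \ref{lm:adj}-(i) shows that the $n$ zeros
$\sigma'$ of $\tilde b(\cdot,iv)$ have negative real part. Hence
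$|\sigma'-\sigma_0|\ge\re\sigma_0$, and
$|\sigma'|\le|\sigma'-\sigma_0|+1\le(2/\re\sigma_0)|\sigma'-\sigma_0|$. It follows
that
\[
|\tilde b(0,iv)|\le(2/\re\sigma_0)^n\,|\tilde b(\sigma_0,iv)| .
\]
Thus $|\kappa|^\ell(\re\sigma_0)^n\le C\gamma$, and so
$|\im\kappa|^{\ell+n}\le C\gamma$. As $\ell+n\le2m$, we obtain
$|\im\kappa_l|\le C\gamma^\theta$ for all $l$.

\emph{Step 3: a thinner contour.}
Let $|z|\le1$ and $|\re z|\ge K_1\gamma^\theta$, where $K_1\ge1$ is a large
constant. At $\sigma=i\tau/r$, Step 2 shows that each factor in \eqref{eq:hom} has
real part of modulus at least $\gamma^\theta$. For small $\gamma_0$ we get
$|\tilde b(i\tau/r,z)|\ge\gamma^{1/2}-C\gamma\ge\gamma\ge1/r$. Now set
\[
S=\{z:\ |z|<r,\ |\re z|<K_1\gamma^\theta r\},\qquad O'=S\cup\bigcup_jD_j .
\]
By the last estimate and \eqref{eq:blow}, we have $|b(i\tau,z)|\ge c\beta(1)/r$
outside $O'$. Also $|z|\ge1$ there. So we may integrate over $\partial O'$ in
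\eqref{eq:E}.

On the circles $\partial D_j$ we use \eqref{eq:far}. The curve $\partial S$ has
length at most $2\pi r$, and $|e^{zx}|\le\exp(2K_1Lr\gamma^\theta)$ on it. The
numbers $u=r/|z_j|$ lie outside $]\gamma,1/\gamma[$, so that
$u^{-1}\log(1+u^2)\le C\gamma^{1/2}$. The first inequality in \eqref{eq:Theta} then
gives $\log|\Theta|\le CLr\gamma^\theta$ on $\partial S$. These bounds prove
\eqref{eq:claim}.
\end{proof}

\section{Null controllability and the reachable states}\label{sec:main}

\subsection{A lower bound for the cost}\label{ss:lower}

The following estimate holds for every value of $\mu$.

\begin{Proposition}\label{pr:lower}
Let $T>0$, $r\ge1$ and $\Lambda=1+\delta(r)$. Then
\[
\cost(T)\ge\frac c{\Lambda\sqrt T}\,\exp(c\rho r-4T\Lambda).
\]
\end{Proposition}

\begin{proof}
By \eqref{eq:delta} there are $\lambda\in\R$ and $\xi_*\in\R^d$ with the following
property: for every real $\xi$ with $|\xi-\xi_*|\le r$, the matrix $a(i\xi)$ has
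an eigenvalue within distance $\Lambda$ of $i\lambda$. Let
$F(\sigma,\eta)=p(i\lambda+\Lambda\sigma,i\xi_*+r\eta)$, and take $\eta_0$ from
Lemma \ref{lm:pol}-(i).

Choose $R\in[2,3]$ at distance at least $1/(2n+2)$ from the moduli of the $n$
zeros of $F(\cdot,i\eta_0)$. By Lemma \ref{lm:pol}-(ii), we have
$|F(\sigma,i\eta_0)|\ge c\|F\|$ for $|\sigma|=R$. The derivatives of $F$ are
bounded by $C\|F\|$ on a fixed ball. So there is a constant $c_1\le1/4$ such that,
with a smaller $c$,
\[
|F(\sigma,i\eta)|\ge c\|F\|\qquad\text{for }|\sigma|=R,\quad\eta\in\C^d,\quad
|\eta-\eta_0|\le2c_1 .
\]
Let $\xi_0=\xi_*+r\eta_0$. By Lemma \ref{lm:adj}-(ii) we deduce that
$|(s-a(i\xi))^{-1}|\le C$ for $|s-i\lambda|=R\Lambda$ and for complex $\xi$ with
$|\xi-\xi_0|\le2c_1r$. On this complex ball the matrix
\[
G(t,\xi)=\frac1{2\pi i}\oint_{|s-i\lambda|=R\Lambda}e^{ts}(s-a(i\xi))^{-1}\ud s
=G(0,\xi)\,e^{ta(i\xi)}
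\]
is holomorphic, and $|G(t,\xi)|\le C\Lambda e^{3\Lambda t}$. For real $\xi$ in the
ball we have $|\xi-\xi_*|\le r$. So $G(T,\xi)$ has an eigenvalue of modulus at
least $e^{-\Lambda T}$.

Let $\chi$ be the cut-off of Lemma \ref{lm:loc}, with centre $\xi_0$ and radius
$c_1r$. For $l=1,\dots,n$, let $\varphi_l\in X$ have as Fourier transform the
$l$-th column of $\chi\,G(0,\cdot)^*$. The transform of $e^{tA^*}\varphi_l$ is the
$l$-th column of $\chi\,G(t,\cdot)^*$, and $G(t,\cdot)^*$ has the holomorphic
extension $\xi\mapsto G(t,\bar\xi)^*$. Plancherel's theorem and Lemma \ref{lm:loc}
give
\[
\sum_l\|e^{TA^*}\varphi_l\|_X^2\ge c\,r^de^{-2\Lambda T},\qquad
\sum_l\langle Q_T\varphi_l,\varphi_l\rangle_X\le
CT\,r^d\Lambda^2e^{6\Lambda T-2c\rho r}.
\]
The claim follows from \eqref{eq:obs}.
\end{proof}

\subsection{Construction of the controls}\label{ss:upper}

\begin{Proposition}\label{pr:upper}
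Let $\mu\ge1$. There is $K_0>0$, depending only on $a$, with the following
property. Suppose that
\begin{equation}\label{eq:times}
T>0\ \text{ if }\mu>1,\qquad T\ge K_0L\ \text{ if }\mu=1 .
\end{equation}
Then there is a linear map $y_0\mapsto u$, bounded from $W^k$ to $L^2(0,T;W^k)$
for every $k\in\N$, such that $u$ vanishes in $\Omega$ and takes $y_0$ to $0$ in
time $T$. If $\mu>1$, then moreover
\[
\cost(T)\le C'e^T(1+T^{-2n})\exp\big(C(L^\mu/T)^{1/(\mu-1)}\big).
\]
\end{Proposition}

\begin{proof}
We treat each plane wave separately and then superpose. Fix $\xi\in\R^d$. Let
$s_1,\dots,s_n$ be the eigenvalues of $a(i\xi)$, and let $\lambda_j=\im s_j$.
Denote by $q_j,\nu_j,\beta_j,E_j$ the objects of Section \ref{sec:char} for the
pair $(\lambda_j,\xi)$.

\emph{Step 1: the cut-off in time.}
By Propositions \ref{pr:E} and \ref{pr:E1},
\begin{equation}\label{eq:EW}
|\partial_x^kE_j(i\tau,x)|\le C'_k\,\beta_j(1)^{-1}e^{w(|\tau|)}
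\qquad\forall\tau\in\R,\quad|x|\le2L,
\end{equation}
where
\[
w(\tau)=CL\,\tau^{1/\mu}\ \text{ if }\mu>1,\qquad
w(\tau)=CL\sum_RR\,\phi(\tau/R)\ \text{ if }\mu=1 .
\]
The sum runs over the numbers $R_0,R_1,\dots$ of all the $n$ pairs. It has at most
$n(m+1)$ terms and includes $R=1$. In both cases $w$ is increasing and
$w(\tau+1)\le w(\tau)+C'$. Also $e^{-w}$ decays faster than any power, uniformly
in $\xi$.

We apply Lemma \ref{lm:ingham} to the weight $2(w-w(\tau_0))_+$. We choose
$\tau_0$ so that the number $\alpha$ of that lemma is at most $T/4$.
\begin{itemize}
\item If $\mu=1$, we take $\tau_0=0$. For every $R$ we have
$\int_0^\infty R\phi(\tau/R)\tau^{-2}\ud\tau=2/\theta$. Hence $\alpha\le CL\le T/4$
if $K_0$ is large.
\item If $\mu>1$, then $\alpha\le C_1L\tau_0^{1/\mu-1}$. We take
$\tau_0=(4C_1L/T)^{\mu/(\mu-1)}$, so that $w(\tau_0)=C(L^\mu/T)^{1/(\mu-1)}$.
\end{itemize}
After a translation by $T/2$ we obtain a probability measure $g_\xi$ carried by
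$[T/4,3T/4]$. Its Laplace transform satisfies
\begin{equation}\label{eq:g}
|\hat g_\xi(\sigma)|\le
\exp\Big(1+T-\tfrac T4|\re\sigma|+2w(\tau_0)-2w(|\sigma|)\Big)
\qquad\text{for }\re\sigma\ge-1 .
\end{equation}
Set $\mathcal K=e^T(1+T^{-2n})e^{2w(\tau_0)}$, which does not depend on $\xi$. By
Fourier inversion, $g_\xi$ is a smooth function and $|g_\xi|\le C'\mathcal K$.

\emph{Step 2: splitting the free solution.}
Let $\Gamma$ be the boundary of the union of the unit discs centred at the $s_j$.
Divide it into disjoint parts $\Gamma_j\subseteq\{|s-s_j|=1\}$, and put
\[
f_j(t)=\frac{g_\xi(t)}{2\pi i}\int_{\Gamma_j}e^{(s-i\lambda_j)t}(s-a(i\xi))^{-1}\ud s .
\]
Then $\sum_je^{i\lambda_jt}f_j(t)=g_\xi(t)e^{ta(i\xi)}$. The Laplace transform of
$f_j$ is
\[
\hat f_j(\sigma)=\frac1{2\pi i}\int_{\Gamma_j}
\hat g_\xi(\sigma+i\lambda_j-s)\,(s-a(i\xi))^{-1}\ud s .
\]
On $\Gamma_j$ we have $\re s\le1$ and $|\im s-\lambda_j|\le1$. So \eqref{eq:g} and
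Lemma \ref{lm:adj}-(iii) give
\begin{equation}\label{eq:fj}
|\hat f_j(i\tau)|\le C'\mathcal K\,e^{-2w(|\tau|)}\qquad\forall\tau\in\R .
\end{equation}

\emph{Step 3: a correction with compact support in time.}
For $t\in\R$ and $x\in\R^d$, $|x|<2L$, define the matrix
\[
\psi_j(t,x)=\frac1{2\pi}\int_\R e^{i\tau t}\,E_j(i\tau,\nu_j\cdot x)\,\hat f_j(i\tau)\ud\tau .
\]
By \eqref{eq:EW} and \eqref{eq:fj}, it is smooth, and its derivatives of order $k$
are bounded by $C'_k\mathcal K/\beta_j(1)$. By Proposition \ref{pr:E},
$q_j(\partial_t,\partial_x)\psi_j=f_j(t)$.

The entire function $\sigma\mapsto e^{\sigma T/2}\hat f_j(\sigma)$ has exponential
type at most $T/4$. By \eqref{eq:Ebound}, the function $E_j(\cdot,\nu_j\cdot x)$
has type $0$ if $\mu>1$. If $\mu=1$, its type is at most $CL\le T/8$ for $K_0$
large. By the Paley--Wiener theorem, $\psi_j$ vanishes for $t\notin[T/8,7T/8]$.

Fix $\vartheta\in C_c^\infty(\{|x|<2L\})$ equal to $1$ on $\Omega$, and set
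\[
\Psi=\vartheta(x)\sum_je^{i\lambda_jt+i\xi\cdot x}\,\psi_j(t,x).
\]
Define matrices $U$ and $Y$ by
\[
p(\partial_t,\partial_x)\Psi=e^{i\xi\cdot x}\,U(t,x,\xi),\qquad
p^\sharp(\partial_t,\partial_x)\Psi=e^{i\xi\cdot x}\,Y(t,x,\xi).
\]
By Lemma \ref{lm:key} with $r=1$, the coefficients of $q_j$ are bounded by
$C\beta_j(1)$. By Lemma \ref{lm:adj}-(ii), so are those of
$p^\sharp(i\lambda_j+\cdot\,,i\xi+\cdot\,)$. Hence the $x$-derivatives of order $k$
of $U$ and $Y$ are bounded by $C'_k\mathcal K$, uniformly in $\xi$. Both matrices
vanish unless $|x|<2L$ and $t\in[T/8,7T/8]$. By \eqref{eq:adj} and Step 2,
\begin{equation}\label{eq:UY}
(\partial_t-a(\partial))\big(e^{i\xi\cdot x}Y\big)=e^{i\xi\cdot x}U,\qquad
U(t,x,\xi)=g_\xi(t)e^{ta(i\xi)}\quad\text{for }x\in\Omega .
\end{equation}

\emph{Step 4: superposition.}
Roots of polynomials can be labelled in a Borel way, and $\nu_j$ can be chosen as
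the first suitable element of a fixed finite set. So $g_\xi$, $U$ and $Y$ are Borel
in $\xi$. With the notation of Lemma \ref{lm:op}, set
\begin{align*}
y(t)&=\Op\Big(e^{ta(i\xi)}\int_t^Tg_\xi(t')\ud t'\Big)y_0+\Op\big(Y(t)\big)y_0,\\
u(t)&=-\Op\big(g_\xi(t)e^{ta(i\xi)}\big)y_0+\Op\big(U(t)\big)y_0 .
\end{align*}
The first terms are bounded Fourier multipliers, and Lemma \ref{lm:op} applies to
the second ones. Thus
\[
\|y(t)\|_{W^k}+\|u(t)\|_{W^k}\le C'_k\mathcal K\,\|y_0\|_{W^k}
\qquad\forall t\in[0,T].
\]
By \eqref{eq:UY}, $u$ vanishes in $\Omega$ and $\partial_ty=a(\partial)y+u$ in the
sense of distributions. This is immediate for $y_0$ in the Schwartz class, and
follows by density in general. Moreover $y(t)=e^{tA}y_0$ for $t<T/8$, and $y(t)=0$
for $t>7T/8$. A Fourier transform in $x$ shows that $y$ is the mild solution with
datum $y_0$ and control $u$. Since $\mathcal K$ bounds $u(t)$ up to a constant, we
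get $\cost(T)\le C'\sqrt T\,\mathcal K$. For $\mu>1$ this is the stated bound when
$T\le1$. For $T>1$ the bound follows from $\cost(T)\le\cost(1)$.
\end{proof}

\subsection{The three cases and the value function}\label{ss:main}

\begin{Theorem}\label{th:main}
Suppose that Assumption \ref{hp} holds. Let $\mu$ be the effective order of $a$,
and let $\rho$, $L$ be the inradius and the diameter of $\Omega$. There are
$c,C>0$, depending only on $a$, such that:
\begin{itemize}
\item[(i)] if $\mu<1$, then $T_*=+\infty$;
\item[(ii)] if $\mu=1$, then $c\rho\le T_*\le CL$;
\item[(iii)] if $\mu>1$, then $T_*=0$, and for $T$ small enough (depending on $a$
and $\Omega$)
\begin{equation}\label{eq:rate}
c\Big(\frac{\rho^\mu}T\Big)^{\frac1{\mu-1}}\le\log\cost(T)\le
C\Big(\frac{L^\mu}T\Big)^{\frac1{\mu-1}} .
\end{equation}
\end{itemize}
\end{Theorem}

\begin{proof}
The upper bounds follow from Proposition \ref{pr:upper}. By Proposition
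\ref{pr:lower} and \eqref{eq:mu},
\[
\cost(T)\ge c\,T^{-1/2}r^{-\mu}\exp(c\rho r-CTr^\mu)\qquad\forall r\ge1 .
\]
The right-hand side tends to $+\infty$ with $r$ if $\mu<1$, and also if $\mu=1$ and
$CT<c\rho$. If $\mu>1$, we take $r=(c\rho/(2CT))^{1/(\mu-1)}$. The exponent is
then $c\rho r/2$, which gives the lower bound in \eqref{eq:rate} for small $T$.
\end{proof}

The initial condition of the Riccati equation in \cite{AG17} is
$P(0^+)=+\infty$. We can now estimate the rate of this blow-up.

\begin{Corollary}\label{cor:V}
Suppose that Assumption \ref{hp} holds and that $\mu\ge1$. For $T>T_*$ the
reachable space is $H$, and
\[
\tfrac12\|f\|_H^2\le V(T,f)\le
\tfrac12\big(1+\|Q_\infty\|_{\mathcal L(X)}\cost(T)^2\big)\|f\|_H^2
\qquad\forall f\in H .
\]
If $\mu>1$, then $\log\|P_V(T)\|_{\mathcal L(H)}$ satisfies an upper bound of the
form \eqref{eq:rate} for small $T$. It also satisfies the lower bound if the
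entries of $a$ have degree at most $\mu$, as is the case for scalar equations.
\end{Corollary}

\begin{proof}
From $Q_\infty=Q_T+e^{TA}Q_\infty e^{TA^*}$ and \eqref{eq:obs} we get
\[
Q_T\le Q_\infty\le\big(1+\|Q_\infty\|_{\mathcal L(X)}\cost(T)^2\big)Q_T .
\]
This gives all claims but the last. For that one, let $\varphi$ have Fourier
transform $\chi v$. Here $v\in\C^n$ is a unit vector, and $\chi$ is the cut-off of
Lemma \ref{lm:loc} with centre $0$ and radius $r\ge1$. Since $\chi=1$ for
$|\xi|\le1/2$, the quantity
\[
\langle Q_\infty\varphi,\varphi\rangle_X\ge\cost(1)^{-2}\|e^{A^*}\varphi\|_X^2
\]
has a positive lower bound independent of $r$. For complex $|\xi|\le2r$ we have
$|e^{ta(i\xi)}|\le e^{Ctr^\mu}$. So Lemma \ref{lm:loc} gives
$\langle Q_T\varphi,\varphi\rangle_X\le CTr^d\exp(2CTr^\mu-2c\rho r)$. We conclude
by choosing $r$ as in the previous proof.
\end{proof}

\subsection{The reachable states in the convex case}\label{ss:reach}

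Let now $\Omega$ be convex, and set $h(\zeta)=\sup_{x\in\Omega}\re\zeta\cdot x$.
For $\zeta\in\C^d$, let $\mathcal E(\zeta)\subseteq\C^n$ be the sum of the
generalized eigenspaces of $a(\zeta)$ whose eigenvalues have positive real part.
We write $\mathrm d\zeta$ for the Lebesgue measure of $\C^d$.

\begin{Theorem}\label{th:reach}
Suppose that Assumption \ref{hp} holds, that $\Omega$ is convex and that
$\mu\ge1$. Let $T$ satisfy \eqref{eq:times}. For $f\in X$ the following are
equivalent.
\begin{itemize}
\item[(a)] For every $k\in\N$ there is a control $u\in L^2(0,T;W^k)$, vanishing in
$\Omega$, which takes $0$ to $f$ in time $T$.
\item[(b)] For every $k\in\N$ we have $f\in W^k$, and there is a measurable
function $v$ with $v(\zeta)\in\mathcal E(\zeta)$ such that
\[
\int_{\C^d}|v(\zeta)|\,e^{h(\zeta)}(1+|\zeta|)^k\ud\zeta<\infty,\qquad
f(x)=\int_{\C^d}e^{\zeta\cdot x}v(\zeta)\ud\zeta\quad\forall x\in\Omega .
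\]
\end{itemize}
\end{Theorem}

The implication (b)$\Rightarrow$(a) rests on Proposition \ref{pr:upper}. The
converse is a case of the fundamental principle of Ehrenpreis \cite{Ehrenpreis} on
a half-cylinder, which we prove directly. We use H\"ormander's theorem
\cite[Theorem 4.4.2]{HSCV}: if $\mathcal O$ is pseudoconvex, $\Phi$ is
plurisubharmonic, and $g$ is a $\bar\partial$-closed $(0,1)$-form with
$\int_{\mathcal O}|g|^2e^{-\Phi}<\infty$, then $\bar\partial Z=g$ has a solution
with
\[
\int_{\mathcal O}|Z|^2e^{-\Phi}(1+|\cdot|^2)^{-2}\le\int_{\mathcal O}|g|^2e^{-\Phi}.
\]

\begin{proof}
In this proof the constants may also depend on $\Omega$, $T$, $k$ and $f$.

(b)$\Rightarrow$(a). Write the restriction of $a(\zeta)$ to $\mathcal E(\zeta)$ in
triangular form, in an orthonormal basis. The Duhamel expansion around the
diagonal part has at most $n$ terms. It gives
$|e^{ta(\zeta)}v|\le C(1+|\zeta|)^{mn}|v|$ for $v\in\mathcal E(\zeta)$ and
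$-T\le t\le0$. Given $k$, we use (b) with a sufficiently large index. Then
\[
y(t,x)=\int_{\C^d}e^{\zeta\cdot x}e^{(t-T)a(\zeta)}v(\zeta)\ud\zeta
\]
belongs to $C^1([0,T];W^{k+m,2}(\Omega))$. It solves $\partial_ty=a(\partial)y$ in
$\Omega$, and $y(T)=f$ there.

A bounded convex domain is Lipschitz, so we can extend $y$ to $\R^d$ by a bounded
extension operator. After adding $f-y(T)$, which vanishes in $\Omega$, we have
$y\in C^1([0,T];W^{k+m})$ and $y(T)=f$. The control $y'-Ay$ vanishes in $\Omega$
and takes $y(0)$ to $f$. We subtract from it the control of Proposition
\ref{pr:upper} which takes $y(0)$ to $0$, and obtain (a).

(a)$\Rightarrow$(b). The semigroup acts on each $W^k$, so $f\in W^k$ for all $k$.
Fix $k>d$. Let $\pi(\zeta)$ be the orthogonal projection onto $\mathcal E(\zeta)$,
which is a Borel function of $\zeta$. For a row vector
$\varphi\in C_c^\infty(\Omega;\C^n)$ set
\[
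F(\zeta)=\int\varphi(x)e^{\zeta\cdot x}\ud x,\qquad
[F]^2=\int_{\C^d}|F(\zeta)\pi(\zeta)|^2e^{-2h(\zeta)}(1+|\zeta|)^{-2k}\ud\zeta .
\]
We shall prove that, with $C$ independent of $\varphi$,
\begin{equation}\label{eq:dual}
\Big|\int\varphi f\ud x\Big|\le C\,[F].
\end{equation}
Granting this, the Hahn--Banach and Riesz theorems give $v=\pi v$ such that
$\int|v|^2e^{2h}(1+|\zeta|)^{2k}\ud\zeta<\infty$ and
$\int\varphi f\ud x=\int Fv\ud\zeta$ for all $\varphi$. The Cauchy--Schwarz
inequality and Fubini's theorem then yield (b) with index $k-d-1$. Since $k$ is
arbitrary, this suffices.

\emph{Step 1: local division.}
Let $\mathcal O=\{(s,\zeta)\in\C\times\C^d:\ \re s>2\}$. For $j=0,\dots,n$, let
$\Gamma_j(s)$ be the circle with centre $s$ and radius $1+j/n$. Put
\[
d_j(s,\zeta)=\min_{z\in\Gamma_j(s)}|p(z,\zeta)| .
\]
One of these $n+1$ circles is at distance at least $1/(2n)$ from
$\spec a(\zeta)$. So $\max_jd_j\ge2c_0$, where $2c_0=(2n)^{-n}$. Hence the
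functions
\[
\chi_j=\frac{(d_j-c_0)_+}{\sum_l(d_l-c_0)_+}
\]
form a locally Lipschitz partition of unity. Their gradients are polynomially
bounded in $(s,\zeta)$. On $\{d_j>0\}$ the matrices
\[
\Pi_j=\frac1{2\pi i}\oint_{\Gamma_j(s)}(z-a(\zeta))^{-1}\ud z,\qquad
S_j=\frac1{2\pi i}\oint_{\Gamma_j(s)}\frac{(z-a(\zeta))^{-1}}{z-s}\ud z
\]
are holomorphic in $(s,\zeta)$, and $I=\Pi_j+S_j\,(s-a(\zeta))$. They are
polynomially bounded on $\{d_j\ge c_0\}$.

Consider a generalized eigenspace whose eigenvalue has real part at most $0$. This
eigenvalue lies outside all the circles, so on that space $\Pi_j=0$ and
$S_j=(s-a(\zeta))^{-1}$. Therefore $\Pi_j$ and $S_j-S_l$ have range in
$\mathcal E(\zeta)$.

\emph{Step 2: global division.}
Put $G_0=F\sum_j\chi_j\Pi_j$ and $Z_0=F\sum_j\chi_jS_j$. Then
\[
F=G_0+Z_0\,(s-a),\qquad
\bar\partial Z_0=F\sum_{j,l}\chi_l\,\bar\partial\chi_j\,(S_j-S_l).
\]
By Step 1, $|G_0|+|\bar\partial Z_0|$ is at most $|F\pi|$ times a fixed polynomial
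in $|s|+|\zeta|$. Take the plurisubharmonic weight
$\Phi=2h(\zeta)+k'\log(1+|s|^2+|\zeta|^2)$, with $k'$ large. Then $G_0$ and
$\bar\partial Z_0$ have norm at most $C[F]$ in $L^2(\mathcal O,e^{-\Phi})$.

Let $Z_1$ be H\"ormander's solution of $\bar\partial Z_1=\bar\partial Z_0$. The
functions $Z=Z_0-Z_1$ and $G=G_0+Z_1(s-a)$ are holomorphic, and
\begin{equation}\label{eq:div}
F(\zeta)=G(s,\zeta)+Z(s,\zeta)\,(s-a(\zeta)).
\end{equation}
We apply the mean value inequality on unit balls, and use
$|F|\le\|\varphi\|_{L^1}e^h$ for $Z_0$. For $\re s>3$ we obtain
\begin{equation}\label{eq:GZ}
|G|\le C[F]\,e^h(1+|s|+|\zeta|)^N,\qquad|Z|\le C_\varphi\,e^h(1+|s|+|\zeta|)^N,
\end{equation}
where the integer $N$ and the constant $C$ do not depend on $\varphi$.

\emph{Step 3: pairing with a trajectory.}
For $\psi\in C_c^\infty(\R^{1+d};\C^n)$ let
$\hat\psi(s,\zeta)=\iint e^{-st-\zeta\cdot x}\psi\ud t\ud x$, and set
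\[
\langle\mathcal G,\psi\rangle=(2\pi)^{-d-1}\iint
G(4+i\tau,i\xi)\,\hat\psi(4+i\tau,i\xi)\ud\tau\ud\xi .
\]
Define $\mathcal Z$ from $Z$ in the same way. By \eqref{eq:GZ} these are
distributions of order at most $N+d+2$. They are supported in
$\,]-\infty,0]\times\overline\Omega$. Indeed, if $\psi$ is supported in $\{t>0\}$,
we shift $\re s$ to $+\infty$. If it is supported in $\{x\cdot\nu>h(\nu)\}$ for
some $\nu\in\R^d$, we shift $\re\zeta$ to infinity in the direction $\nu$. In both
cases the integrals tend to $0$. By \eqref{eq:div},
\begin{equation}\label{eq:pair}
\int\varphi(x)\psi(0,x)\ud x=\langle\mathcal G,\psi\rangle
+\langle\mathcal Z,(\partial_t-a(\partial))\psi\rangle .
\end{equation}
By density this holds for all $\psi\in C_c^{N'}$, where $N'=N+d+2+m$.

Take a trajectory $y$ from (a), with a very large Sobolev index. Shift the time so
that $y(0)=f$, and extend $y$ by zero for $t<-T$. In
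$\,]-\infty,0[\,\times\Omega$ we have $\partial_t^jy=a(\partial)^jy$, so there $y$
has as much Sobolev regularity in $(t,x)$ as we wish. Hence it agrees on this set
with some $\psi\in C_c^{N'}(\R^{1+d};\C^n)$, which does not depend on $\varphi$.

The function $(\partial_t-a(\partial))\psi$ and its derivatives up to order
$N+d+2$ vanish on the support of $\mathcal Z$. So the last term of \eqref{eq:pair}
is zero \cite[Theorem 2.3.3]{H1}. By \eqref{eq:GZ},
$|\langle\mathcal G,\psi\rangle|\le C[F]$. This proves \eqref{eq:dual}.
\end{proof}

\section{Examples}\label{sec:ex}

By Remark \ref{rm:shift} we may omit the damping term which makes the semigroup
decay.

\subsection{Scalar equations}

Let $n=1$, let $a$ have degree $m_0\ge1$, and suppose that $\re a(i\xi)$ is bounded
above. The terms of degree $m_0$ of $\eta\mapsto i\lambda-a(i\xi+i\eta)$ do not
depend on $(\lambda,\xi)$, so $\delta(r)\ge c\,r^{m_0}$. The choice $\lambda=0$,
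$\xi=0$ gives $\delta(r)\le Cr^{m_0}$ for $r\ge1$. Hence $\mu=m_0$.

Thus every such equation of order $m_0\ge2$ is null controllable in every time, and
$\log\cost(T)$ has the exact order $T^{-1/(m_0-1)}$. This covers the heat,
Schr\"odinger, Airy and linear Cahn--Hilliard equations. It equally covers
\[
\partial_ty=-\partial_1^2\partial_2^2y,\qquad\partial_ty=\partial_1^2\partial_2y,
\]
where both the dissipation and the group velocity vanish along unbounded sets of
frequencies. For convex $\Omega$, Theorem \ref{th:reach} describes the states
reached by regular controls through the exponentials $e^{\zeta\cdot x}$ with
$\re a(\zeta)>0$, where $a$ is normalized as in Assumption \ref{hp}.

\subsection{A viscous compressible fluid}

Consider the linearization around a constant velocity $\bar v\in\R^d$:
\[
\partial_t\varrho+\bar v\cdot\nabla\varrho+\operatorname{div}v=0,\qquad
\partial_tv+\bar v\cdot\nabla v+\nabla\varrho=\Delta v .
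\]
The eigenvalues of the symbol are $-i\bar v\cdot\xi+\sigma$, where
\[
(\sigma+|\xi|^2)^{d-1}(\sigma^2+|\xi|^2\sigma+|\xi|^2)=0 .
\]
All roots satisfy $|\im\sigma|\le2$, and one of them satisfies $|\sigma|\le2$. So
$|\bar v|r-2\le\delta(r)\le|\bar v|r+2$. For $\bar v=0$ we get $\mu=0$, and null
controllability fails in every time. For $\bar v\ne0$ we get $\mu=1$, and there is
a finite positive minimal time. This agrees with the role of the background
velocity in \cite{EGG}.

\subsection{A fractional effective order}

Let $d=n=2$ and
\[
a(i\xi)=i\begin{pmatrix}\xi_1^2&\xi_2^3\\ \xi_2^3&-\xi_1^2\end{pmatrix}.
\]
The eigenvalues are $\pm i\varpi(\xi)$, where $\varpi=(\xi_1^4+\xi_2^6)^{1/2}$. The
speed $|\nabla\varpi|$ is comparable to
$(|\xi_1|^3+|\xi_2|^5)/(\xi_1^2+|\xi_2|^3)$. By Young's inequality, it is at least
$c|\xi_2|^{5/3}$ when $|\xi_2|\ge1$.

Every disc of radius $r$ contains a disc of radius $r/4$ on which
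$|\xi_2|\ge r/2$. Following a gradient line from the centre of the smaller disc, we
see that $\varpi$ oscillates by at least $c\,r^{8/3}$, for large $r$. On the other
hand, $|\nabla\varpi|\le Cr^{5/3}$ on the disc of radius $r$ centred at
$(r^{5/3},0)$. Hence $\mu=8/3$, and $\log\cost(T)$ has the exact order $T^{-3/5}$.
No scalar equation $\partial_ty=a(\partial)y$ has this rate.

\section*{Appendix}
\appendix

\section{Polynomials of bounded degree}\label{app:pol}

\begin{Lemma}\label{lm:pol}
The following hold for polynomials $F$ of degree at most $m$, with constants
depending only on $d$ and $m$.
\begin{itemize}
\item[(i)] If $F$ is defined on $\C\times\C^d$, there is $\eta_0\in\R^d$, with
$|\eta_0|\le1/2$, such that $\|F(\cdot,i\eta)\|\ge c\|F\|$ whenever
$|\eta-\eta_0|\le c$.
\item[(ii)] If $F(z)=F_*\prod_j(z-z_j)$ and $r>0$, then
\[
2^{-m}|F_*|\prod_j(r+|z_j|)\le\max_{|z|\le r}|F(z)|\le|F_*|\prod_j(r+|z_j|).
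\]
\item[(iii)] There is a finite set of unit vectors of $\R^d$ with the following
property. For each $F$ on $\C^d$ it contains a vector $\nu$ such that
$\|F(r\,\cdot)\|\le C\max_{|z|\le r}|F(z\nu)|$ for all $r>0$.
\end{itemize}
\end{Lemma}

\begin{proof}
(i) The maximum of $\|F(\cdot,i\eta)\|$ over real $|\eta|\le1/2$ is a norm. Let
$\eta_0$ be a point where it is attained. The claim follows because
$\eta\mapsto\|F(\cdot,i\eta)\|$ has Lipschitz constant at most $C\|F\|$ on the unit
ball.

(ii) The upper bound is clear. By Jensen's formula, the geometric mean of $|F|$ on
$|z|=r$ is $|F_*|\prod_j\max\{r,|z_j|\}$. This gives the lower bound.

(iii) Normalize each nonzero homogeneous part of $F$ so that its maximum modulus on
the real unit sphere is $1$. The product of the normalized parts does not vanish
identically on the sphere. By compactness its maximum modulus is at least $c$. Its
Lipschitz constant is bounded, so its modulus is at least $c/2$ at some point $\nu$
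of a fixed finite net. At $\nu$, each normalized part has modulus at least $c/2$.
We conclude by Cauchy's inequalities for $z\mapsto F(z\nu)$.
\end{proof}

\section{Cut-off functions and an operator bound}\label{app:four}

The three lemmas below are classical; we prove them in the form that we need. The
first goes back to Ingham \cite{Ingham}. We write
$\hat g(\sigma)=\int e^{-\sigma t}g(\mathrm dt)$.

\begin{Lemma}\label{lm:ingham}
Let $w:[0,\infty[\,\to[0,\infty[$ be continuous, nondecreasing and unbounded.
Suppose that $\alpha:=e\int_0^\infty w(\tau)\tau^{-2}\ud\tau$ is finite. Then there
is a probability measure $g$ on $[-\alpha,\alpha]$ such that
\[
|\hat g(\sigma)|\le\exp\big(1+\alpha|\re\sigma|-w(|\sigma|)\big)
\qquad\forall\sigma\in\C .
\]
\end{Lemma}

\begin{proof}
For $k\ge1$ let $\tau_k=\min\{\tau:\ w(\tau)=k\}$ and $\alpha_k=e/\tau_k$. Then
$\sum_k\alpha_k=e\int_0^\infty\lfloor w(\tau)\rfloor\tau^{-2}\ud\tau\le\alpha$. Let
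$g$ be the convolution of the uniform distributions on the intervals
$[-\alpha_k,\alpha_k]$. The $k$-th factor of $\hat g$ satisfies
\[
\Big|\frac{\sinh(\alpha_k\sigma)}{\alpha_k\sigma}\Big|\le
e^{\alpha_k|\re\sigma|}\min\Big\{1,\frac1{\alpha_k|\sigma|}\Big\}.
\]
For $k\le w(|\sigma|)$ the minimum is at most $1/e$. The claim follows.
\end{proof}

The second lemma uses the cut-off functions of Ehrenpreis; see
\cite[Section 1.4]{H1}.

\begin{Lemma}\label{lm:loc}
Let $\xi_0\in\R^d$ and $r>0$. There is $\chi:\R^d\to[0,1]$, equal to $1$ for
$|\xi-\xi_0|\le r/2$ and to $0$ for $|\xi-\xi_0|\ge r$, with the following
property. If $G$ is holomorphic and bounded on the complex ball $|\xi-\xi_0|<2r$,
then the inverse Fourier transform $\varphi$ of $\chi G$ satisfies
\[
\|\varphi\|_{L^2(\{|x|\ge\rho\})}\le C\,r^{d/2}e^{-c\rho r}\sup|G| .
\]
\end{Lemma}

\begin{proof}
Let $N=\lfloor c\rho r\rfloor$. Take the indicator of $\{|\xi-\xi_0|\le3r/4\}$ and
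convolve it with $N$ copies of a standard mollifier of radius $r/(4N)$. The result
$\chi$ satisfies $|\partial_l^j\chi|\le(CN/r)^j$ for $j\le N$. On its support,
Cauchy's inequalities give $|\partial_l^jG|\le(N/r)^j\sup|G|$ for $j\le N$. Hence
$|\partial_l^N(\chi G)|\le(CN/r)^N\sup|G|$.

If $|x|\ge\rho$, then $|x_l|\ge\rho/\sqrt d$ for some $l$. So Plancherel's theorem
bounds the norm in question by $Cr^{d/2}\big(CN/(\rho r)\big)^N\sup|G|$. For small
$c$ the quantity in parentheses is at most $1/e$. If $N=0$, we use the indicator
itself, and the estimate follows from Plancherel's theorem alone.
\end{proof}

\begin{Lemma}\label{lm:op}
For a matrix $S(x,\xi)$ write
$\Op(S)y=(2\pi)^{-d}\int e^{i\xi\cdot x}S(x,\xi)\hat y(\xi)\ud\xi$, where $\hat y$
is the Fourier transform. Suppose that $S$ is Borel, smooth in $x$ and zero for
$|x|\ge2L$. Suppose also that its $x$-derivatives up to order $k+d+1$ are bounded
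by $1$. Then $\Op(S)$ is bounded in $W^k$, with norm at most $C'_k$.
\end{Lemma}

\begin{proof}
We have $S(x,\xi)=\int e^{i\eta\cdot x}S_\eta(\xi)\ud\eta$, with
$|S_\eta(\xi)|\le C'_k(1+|\eta|)^{-k-d-1}$. So $\Op(S)$ is an integral of Fourier
multipliers $S_\eta$, each followed by the multiplication by $e^{i\eta\cdot x}$.
The latter has norm at most $C'_k(1+|\eta|)^k$ in $W^k$. Integrating in $\eta$
gives the claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AG17} P. Acquistapace, F. Gozzi, \emph{Minimum energy for linear systems
with finite horizon: a non-standard Riccati equation}, arXiv:1704.02025 (2017).

\bibitem{AG22} P. Acquistapace, F. Gozzi, \emph{Minimum energy with infinite
horizon: from stationary to non-stationary states}, arXiv:2101.11324 (2021).

\bibitem{BKL} K. Beauchard, A. Koenig, K. Le Balc'h, \emph{Null-controllability of
linear parabolic-transport systems}, J. \'Ec. polytech. Math. 7 (2020).

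\bibitem{BDGJL} L. Bertini, A. De Sole, D. Gabrielli, G. Jona-Lasinio, C. Landim,
\emph{Minimum dissipation principle in stationary non-equilibrium states},
J. Stat. Phys. 116 (2004).

\bibitem{Ehrenpreis} L. Ehrenpreis, \emph{Fourier Analysis in Several Complex
Variables}, Wiley, 1970.

\bibitem{EGG} S. Ervedoza, O. Glass, S. Guerrero, \emph{Local exact controllability
for the two- and three-dimensional compressible Navier--Stokes equations}, Comm.
Partial Differential Equations 41 (2016).

\bibitem{ETS} S. Ervedoza, A. Tendani-Soler, \emph{On the reachable space for
parabolic equations}, arXiv:2507.15407 (2025).

\bibitem{Guichal} E. N. G\"uichal, \emph{A lower bound of the norm of the control
operator for the heat equation}, J. Math. Anal. Appl. 110 (1985).

\bibitem{HO} A. Hartmann, M.-A. Orsoni, \emph{Separation of singularities for the
Bergman space and application to control theory}, J. Math. Pures Appl. 150 (2021).

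\bibitem{H1} L. H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators I}, Springer, 1983.

\bibitem{H2} L. H\"ormander, \emph{The Analysis of Linear Partial Differential
Operators II}, Springer, 1983.

\bibitem{HSCV} L. H\"ormander, \emph{An Introduction to Complex Analysis in Several
Variables}, third edition, North-Holland, 1990.

\bibitem{Ingham} A. E. Ingham, \emph{A note on Fourier transforms}, J. London Math.
Soc. 9 (1934).

\bibitem{Jones} B. F. Jones, \emph{A fundamental solution for the heat equation
which is supported in a strip}, J. Math. Anal. Appl. 60 (1977).

\bibitem{Koenig} A. Koenig, \emph{Lack of null-controllability for the fractional
heat equation and related equations}, SIAM J. Control Optim. 58 (2020).

\bibitem{LRR} C. Laurent, I. Rivas, L. Rosier, \emph{Exact controllability of
anisotropic 1D partial differential equations in spaces of analytic functions},
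arXiv:2502.03800 (2025).

\bibitem{LZ} G. Lebeau, E. Zuazua, \emph{Null-controllability of a system of linear
thermoelasticity}, Arch. Rational Mech. Anal. 141 (1998).

\bibitem{Lissy} P. Lissy, \emph{On the cost of fast controls for some families of
dispersive or parabolic equations in one space dimension}, SIAM J. Control Optim.
52 (2014).

\bibitem{Littman} W. Littman, \emph{Boundary control theory for hyperbolic and
parabolic partial differential equations with constant coefficients}, Ann. Scuola
Norm. Sup. Pisa (4) 5 (1978).

\bibitem{LT} W. Littman, S. W. Taylor, \emph{Smoothing evolution equations and
boundary control theory}, J. Anal. Math. 59 (1992).

\bibitem{Miller} L. Miller, \emph{How violent are fast controls for Schr\"odinger
and plate vibrations?}, Arch. Ration. Mech. Anal. 172 (2004).

\bibitem{Russell} D. L. Russell, \emph{A unified boundary controllability theory
for hyperbolic and parabolic partial differential equations}, Stud. Appl. Math. 52
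(1973).

\bibitem{Seidman} T. I. Seidman, \emph{Two results on exact boundary control of
parabolic equations}, Appl. Math. Optim. 11 (1984).

\bibitem{SW} A. Strohmaier, A. Waters, \emph{Analytic properties of heat equation
solutions and reachable sets}, arXiv:2006.05762 (2020).

\bibitem{Treves} F. Tr\`eves, \emph{Fundamental solutions of linear partial
differential equations with constant coefficients depending on parameters}, Amer.
J. Math. 84 (1962).

\bibitem{Zabczyk} J. Zabczyk, \emph{Mathematical Control Theory: An Introduction},
Birkh\"auser, 1992.

\end{thebibliography}
\end{document}
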